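\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CM}{\mathcal{C}}

\title{On lack-of-fit tests for hypotheses with zero mean curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider testing whether the centre of a random vector lies in a
  given curved and possibly singular set. We show that if the set is
  minimal, meaning that it has zero mean curvature in a weak sense,
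  then the usual lack-of-fit $F$-test is valid non-asymptotically for
  all spherically symmetric errors, in every dimension and
  codimension. The same is true of the likelihood ratio $\chi^2$-test
  for isotropic normal errors with known variance. The underlying
  comparison with a linear hypothesis also holds at centres outside the
  set, and in this form it forces the mean curvature to vanish at smooth
  points. In dimension at least three and codimension at most three, we
  also obtain a sharp lower bound for the volume, inside any ball, of a
  tube around a minimal set. The proof represents the slack under normal
  errors as the Laplace transform of a positive measure.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose we observe an $n$-dimensional random vector $X = \mu +
\varepsilon$ and wish to test $H_0: \mu \in M$, where $M \subset \RR^n$
is a closed set of dimension $k$ and codimension $c = n - k \geq 1$. Let
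\[
  R(x) = \min_{m \in M} |x - m|^2,
\]
where $|\cdot|$ is the Euclidean norm. If $\varepsilon \sim \Nor(0,
\sigma^2 I_n)$ and $\sigma$ is known, the likelihood ratio test refers
$R(X)/\sigma^2$ to $\chi^2_c$. If $\sigma$ is unknown but we also
observe $\nu \geq 1$ coordinates $U$ of pure error, such as contrasts
between replicates, it refers the lack-of-fit statistic
\[
  F = \frac{R(X)/c}{|U|^2/\nu}
\]
to $\mathrm{F}_{c,\nu}$. Both tests are exact when $M$ is an affine
subspace. In that case the $F$-test remains exact whenever $(\varepsilon,
U)$ is spherically symmetric, that is, its distribution is invariant
under orthogonal transformations \citep{kariya1977}. For a curved
hypothesis the usual justification is asymptotic, and it can fail at
singular points \citep{drton2009} or when there are many nuisance
parameters.

Katiyar and Zhao \citep{katiyar2021} studied a hypothesis that has both
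difficulties: two $p$-dimensional mean vectors are proportional. It is
used in genetic colocalization analysis \citep{wallace2013}. Working
with the noncentral Wishart density, they proved that the
$\chi^2_{p-1}$-test is nevertheless valid at every null point and for
every $p \geq 2$. Bounds of this kind are also known for other
hypotheses on the rank of a matrix \citep{schott1984,guggenberger2012}.
The proofs depend on the statistic being a function of eigenvalues, so
they do not say which property of a hypothesis makes the textbook
critical value safe. For a general manifold and normal errors, Andrews
and Mikusheva \citep{andrews2016} bound the distribution of $R(X)$ using
the largest curvature of $M$. Their critical value exceeds the
$\chi^2_c$ quantile and approaches the $\chi^2_n$ quantile as the
curvature grows. This cannot account for the proportionality test,
because the curvature of that hypothesis is unbounded near the origin.

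We will see that the relevant quantity is the mean curvature. To allow
singular points, we use the weak notion of zero mean curvature in
\citep{white2016}; see also \citep{ambrosio1996}. Call a nonempty closed
set $M$ \emph{$k$-minimal} if, whenever the restriction to $M$ of a
$C^2$ function $g$ on $\RR^n$ has a local maximum at $m$,
\begin{equation}
  \label{eq:minimal}
  \text{the sum of the $k$ smallest eigenvalues of $\nabla^2 g(m)$ is at
  most $0$.}
\end{equation}
For a smooth $k$-dimensional submanifold this says that the mean
curvature vector vanishes. In statistical terms, the least squares
estimator of $\mu$ has no bias of order $\sigma^2$; compare
\citep{box1971}. Proportional means, orthogonal means, matrices of
bounded rank, tensors of bounded multilinear rank, symmetric matrices
with repeated eigenvalues and complex analytic sets are all minimal
(Section~\ref{sec:illustrations}).

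Our results compare $M$ with a linear hypothesis that is equally far
from the truth. Given $\mu \in \RR^n$, let $L$ be a $k$-dimensional
affine subspace whose distance from $\mu$ equals that of $M$. Define
$R_L$ and $F_L$ like $R$ and $F$, with $L$ in place of $M$. We write $S
\preceq T$ if $\PP(S > z) \leq \PP(T > z)$ for all $z$. Throughout,
spherically symmetric vectors are assumed to have no atom at the origin,
and ``normal errors'' means $(\varepsilon, U) \sim \Nor(0, \sigma^2
I_{n+\nu})$.

\begin{theorem}
  \label{thm:main}
  Let $M \subset \RR^n$ be $k$-minimal with $c = n - k \geq 1$, let $\mu
  \in \RR^n$, and let $(\varepsilon, U)$ be spherically symmetric in
  $\RR^{n + \nu}$, where $\nu \geq 0$.
  \begin{enumerate}
  \item[(a)] If $\nu \geq 1$, then $F \preceq F_L$. In particular, $F
    \preceq \mathrm{F}_{c,\nu}$ for every $\mu \in M$.
  \item[(b)] If the errors are normal, or if $n \geq 3$ and $\nu \geq c
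    - 1$, then $R(X) \preceq R_L(X)$. For normal errors this says that
    $R(X)/\sigma^2$ is dominated by the $\chi^2_c$ distribution with
    noncentrality $R(\mu)/\sigma^2$.
  \end{enumerate}
\end{theorem}

Thus a single degree of freedom for pure error makes the $F$-test valid
under all spherical errors, with no condition on moments, on the size of
the curvature or on the number of nuisance parameters. The case $\mu
\notin M$ is what is needed to test an approximate hypothesis $R(\mu)
\leq \delta^2$ in the sense of \citep{hodges1954}, or to give a lower
confidence bound for the distance from $\mu$ to the model. Once this
case is included, the curvature condition cannot be weakened.

\begin{theorem}
  \label{thm:converse}
  Suppose the errors are normal and $1 \leq k \leq n-1$.
  \begin{enumerate}
  \item[(a)] If $M$ is $k$-minimal and is not a $k$-dimensional affine
    subspace, then both comparisons in Theorem~\ref{thm:main} are strict
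    for every $\mu$, $\sigma$ and threshold $z > 0$.
  \item[(b)] Let $M$ be any nonempty closed set. Suppose that $R(X)
    \preceq R_L(X)$ for all $\mu \in \RR^n$ and $\sigma > 0$, or that
    for some $\nu \geq 1$ we have $F \preceq F_L$ for all $\mu \in
    \RR^n$ and $\sigma > 0$. Then the mean curvature vanishes wherever
    $M$ is locally a smooth $k$-dimensional submanifold. Moreover, $M$
    is $k$-minimal if it is such a submanifold everywhere, or if it is
    semialgebraic and is such a submanifold outside a relatively
    nowhere dense closed semialgebraic subset of dimension at most
    $k-2$.
  \end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}(b) can also be read as a statement about the
tubes $M_r = \{x : R(x) \leq r^2\}$ and $L_r = \{x : R_L(x) \leq r^2\}$.

\begin{corollary}
  \label{cor:tubes}
  Let $M \subset \RR^n$ be $k$-minimal, $\mu \in \RR^n$ and $r >
  0$. Then $M_r$ has at least the measure of $L_r$ under
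  \begin{enumerate}
  \item[(a)] $\Nor(\mu, \sigma^2 I_n)$, for every $c \geq 1$;
  \item[(b)] the uniform distribution on any ball centred at $\mu$, if
    $n \geq 3$ and $1 \leq c \leq 3$;
  \item[(c)] the uniform distribution on any sphere centred at $\mu$, if
    $n \geq 3$ and $c = 1$.
  \end{enumerate}
\end{corollary}

Klartag \citep{klartag2018} proved part (a) for zero sets of holomorphic
maps by stochastic localization. He asked for a proof without stochastic
processes, and pointed out the difficulty of carrying his construction
over to real minimal surfaces. Our argument uses no stochastic process
and covers real minimal sets, though it does not produce his
decomposition of the Gaussian measure. For smooth $M$, the limit $r \to
0$ in part (b) is the area bound of Brendle and Hung \citep{brendle2017},
which they prove in every codimension. Parts (b) and (c) deal with tubes
of all radii.

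The starting point of our proof is classical. It is an upper bound for
the Laplacian of the distance to a minimal set
\citep{heintze1978,ambrosio1996}. For smooth $M$ and normal errors, that
bound and a comparison of diffusions already lead to
Theorem~\ref{thm:main}(b); see \citep{thompson2016} for closely related
estimates on the distance from Brownian motion to a submanifold. The
main new step is the passage to arbitrary spherical errors. These need
not be scale mixtures of normal errors, and Gaussian inequalities for
tubes can fail for other radial measures \citep{akopyan2020}.

Two questions are left open. We do not know whether the condition $\nu
\geq c - 1$ in Theorem~\ref{thm:main}(b) can be removed, and with it the
limits on $c$ in Corollary~\ref{cor:tubes}. We also do not characterize
the sets for which the comparisons hold only at $\mu \in M$.

\section{Exact distribution of $R(X)$ for normal errors}
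\label{sec:exact}

In this section and the next, $M$ is $k$-minimal. All that we need from
this assumption is contained in the following lemma. Its proof is the
translation argument familiar from the level set theory of mean
curvature flow \citep{ambrosio1996}.

\begin{lemma}
  \label{lem:laplacian}
  The function $R$ is locally Lipschitz and $|\nabla R|^2 = 4R$ almost
  everywhere. The distribution $\omega = 2c - \Delta R$ is a
  non-negative Radon measure on $\RR^n$.
\end{lemma}

\begin{proof}
  The function $R(x) - |x|^2 = \inf_{m \in M} (|m|^2 - 2 m^T x)$ is
  concave. Hence $R$ is locally Lipschitz and has a second-order Taylor
  expansion at almost every point. Its distributional Hessian is a
  measure whose absolutely continuous part is the pointwise Hessian and
  whose singular part is negative semidefinite \citep[Chapter
  6]{evans1992}. So it is enough to work at a point $x$ where the
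  expansion exists. Let $H$ be the Hessian there and let $m \in M$ be
  closest to $x$.

  We have $R(y) \leq |y - m|^2$ for all $y$, with equality at $y =
  x$. Therefore $\nabla R(x) = 2(x - m)$, and no eigenvalue of $H$
  exceeds $2$. Next, $R(x + m' - m) \leq |x - m|^2 = R(x)$ for every $m'
  \in M$. It follows that for each $\delta > 0$ the quadratic function
  \[
    g(m') = \nabla R(x)^T (m' - m) + \tfrac12 (m' - m)^T (H - \delta I_n)
    (m' - m)
  \]
  has a local maximum on $M$ at $m$. Applying \eqref{eq:minimal} and
  letting $\delta \to 0$, we find that the $k$ smallest eigenvalues of
  $H$ have a non-positive sum. The other $c$ eigenvalues are at most $2$
  each, so the trace of $H$ is at most $2c$.
\end{proof}

By mollification, the identity
\begin{equation}
  \label{eq:weak}
  \int \psi \dd\omega = \int \left( 2c\, \psi + \nabla \psi^T \nabla R
  \right) \dd x
\end{equation}
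holds for every Lipschitz $\psi$ with compact support. Take $\psi$ to be
a cutoff function and recall that $|\nabla R|$ grows at most
linearly. This shows that the $\omega$-measure of a ball of radius $r$
is $O(r^n)$ as $r \to \infty$ and $O(r^{n-1})$ as $r \to 0$, locally
uniformly in its centre. Now take $\psi = \phi\, h'(R)$, where $h$ is
smooth on $[0,\infty)$ and $\phi$ is smooth with compact
support. Because $|\nabla R|^2 = 4R$, we get
\begin{equation}
  \label{eq:chain}
  \frac12 \int h(R)\, \Delta \phi \dd x
  = \int \phi \left\{ 2R\, h''(R) + c\, h'(R) \right\} \dd x
  - \frac12 \int \phi\, h'(R) \dd\omega.
\end{equation}
If $h$, $h'$ and $h''$ are bounded, the growth bound on $\omega$ extends
\eqref{eq:chain} to the case where $\phi$ is a normal density.

Let $\varphi_u$ be the density of $\Nor(0, u I_n)$. For $s > 0$ and $b
\geq 0$, let $g_s(\,\cdot\,; b)$ be the density of $|W|^2$, where
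\begin{equation}
  \label{eq:W}
  W \sim \Nor(a, s I_{c+2}), \qquad |a|^2 = b.
\end{equation}

\begin{proposition}
  \label{prop:exact}
  If $X \sim \Nor(\mu, t I_n)$, then for every $z > 0$,
  \begin{equation}
    \label{eq:exact}
    \PP\{R(X) \leq z\} - \PP\{R_L(X) \leq z\}
    = \frac12 \int_0^t \!\! \int \varphi_u(x - \mu)\, g_{t-u}(z; R(x))\,
    \omega(\mathrm{d} x) \dd u.
  \end{equation}
\end{proposition}

\begin{proof}
  For $y \in \RR^c$, let $h_s(|y|^2)$ be the probability that a
  $\Nor(y, s I_c)$ vector has squared norm at most $z$. As a function of
  $(s,y)$ it solves the heat equation, so
  \begin{equation}
    \label{eq:heat}
    \frac{\partial}{\partial s} h_s(b) = 2b\, h_s''(b) + c\, h_s'(b).
  \end{equation}
  The Poisson series for the noncentral $\chi^2$ distribution is
  \[
    h_s(b) = \sum_{j=0}^\infty e^{-b/(2s)} \frac{\{b/(2s)\}^j}{j!}\,
    \PP(\chi^2_{c+2j} \leq z/s).
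  \]
  It shows that $h_s'$ and $h_s''$ are bounded, locally uniformly in $s
  > 0$. The difference between the distribution functions of $\chi^2_l$
  and $\chi^2_{l+2}$ is twice the density of $\chi^2_{l+2}$, so termwise
  differentiation also gives $h_s'(b) = - g_s(z; b)$.

  Now interpolate between the two hypotheses by setting
  \[
    \Psi(u) = \int \varphi_u(x - \mu)\, h_{t-u}(R(x)) \dd x, \qquad 0 < u < t.
  \]
  Using $\partial \varphi_u / \partial u = \Delta \varphi_u / 2$
  together with \eqref{eq:chain} and \eqref{eq:heat}, we obtain
  \[
    \Psi'(u) = \frac12 \int \varphi_u(x - \mu)\, g_{t-u}(z; R(x))\,
    \omega(\mathrm{d} x) \geq 0.
  \]
  As $u \to 0$, $\Psi(u)$ tends to $h_t(R(\mu)) = \PP\{R_L(X) \leq
  z\}$. As $u \to t$, $h_{t-u}(b)$ tends to the indicator of $b < z$ for
  all $b \neq z$. The set $\{R = z\}$ has Lebesgue measure zero, since
  the gradient of a locally Lipschitz function vanishes almost
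  everywhere on a level set, whereas $|\nabla R|^2 = 4R$. Thus $\Psi(u)
  \to \PP\{R(X) \leq z\}$, and integrating $\Psi'$ gives
  \eqref{eq:exact}.
\end{proof}

The right hand side of \eqref{eq:exact} is non-negative. This proves
Theorem~\ref{thm:main}(b) for normal errors and
Corollary~\ref{cor:tubes}(a). It is strictly positive unless $\omega =
0$. If $\omega = 0$, then $R(x) - c|x|^2/n$ is harmonic and grows at most
quadratically, so $R$ is a non-negative polynomial of degree at most
two. Its zero set $M$ is then an affine subspace, and $\Delta R = 2c$
shows that the codimension is $c$. This proves
Theorem~\ref{thm:converse}(a) for $R(X)$, and the claim for $F$ follows
by conditioning on $U$.

\section{Proof of stochastic dominance for spherical errors}
\label{sec:dominance}

A normal distribution is a mixture of uniform distributions on
spheres. To recover an inequality on each sphere we need more than
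positivity of \eqref{eq:exact}; we need to know how it depends on the
variance $t$. Let $\CM$ be the class of finite-valued functions of the
form
\[
  f(t) = \int_{[0,\infty)} e^{-s/t}\, \eta(\mathrm{d} s), \qquad t > 0,
\]
where $\eta$ is a non-negative measure. By Bernstein's theorem
\citep[Chapter IV]{widder1941}, $f \in \CM$ if and only if
$f(1/\lambda)$ is completely monotone in $\lambda$. The class contains
$t^\alpha$ and $e^{-\alpha/t}$ for $\alpha \geq 0$. It is closed under
products and under rescaling of $t$. It is also closed under mixtures,
by which we mean finite-valued integrals against a non-negative measure,
because complete monotonicity is a condition on the signs of finite
differences. Below, $C$ denotes a positive constant that does not depend
on $t$ or on any variable of integration.

\begin{lemma}
  \label{lem:transfer}
  Let $K \subset \RR^N$ be closed, $O \subset \RR^N$ be open and $Z \sim
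  \Nor(0, I_N)$. Put $D(t) = \PP(\sqrt{t} Z \in K) - \PP(\sqrt{t} Z \in
  O)$. If $t^{N/2} D(t)$ belongs to $\CM$, then $\PP(V \in K) \geq \PP(V
  \in O)$ for every spherically symmetric $V$ in $\RR^N$.
\end{lemma}

\begin{proof}
  Let $\Theta$ be uniform on the unit sphere and $d(r) = \PP(r \Theta
  \in K) - \PP(r \Theta \in O)$. In polar coordinates,
  \[
    t^{N/2} D(t) = C \int_0^\infty e^{-r^2/(2t)}\, r^{N-1} d(r) \dd r.
  \]
  A signed measure is determined by its Laplace transform, so $d(r) \geq
  0$ for almost all $r$. By Fatou's lemma $d$ is upper semicontinuous,
  and hence $d(r) \geq 0$ for all $r > 0$. It remains to condition on
  $|V|$.
\end{proof}

We first prove Theorem~\ref{thm:main}(a). It rests on the following
property of the moments of a noncentral normal vector.

\begin{lemma}
  \label{lem:moments}
  Let $Z \sim \Nor(0, I_{c+2})$ and $a \in \RR^{c+2}$. For every integer
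  $j \geq -1$, the function $m_j(t) = t\, \EE |a + \sqrt{t} Z|^j$ belongs
  to $\CM$.
\end{lemma}

\begin{proof}
  We have $m_0(t) = t$. For $j = -1$, the identity $|w|^{-1} = (2\pi
  t)^{-1/2} \int_0^\infty y^{-1/2} e^{-y|w|^2/(2t)} \dd y$ gives
  \[
    m_{-1}(t) = \Big(\frac{t}{2\pi}\Big)^{1/2} \int_0^\infty y^{-1/2}
    (1+y)^{-(c+2)/2} \exp\left\{ - \frac{y |a|^2}{2t(1+y)} \right\} \dd y,
  \]
  which is in $\CM$. For $j \geq 1$ we have $\Delta |w|^j = j(j+c)
  |w|^{j-2}$ in the sense of distributions on $\RR^{c+2}$. The heat
  equation then yields the recursion
  \[
    m_j(t) = t |a|^j + \frac{j(j+c)}{2}\, t \int_0^1 m_{j-2}(\theta t)
    \frac{\mathrm{d} \theta}{\theta},
  \]
  and the result follows by induction.
\end{proof}

Fix $q > 0$ and let $N = n + \nu$. In the space of $(\varepsilon, U)$,
consider the sets
\[
  K = \{ R(\mu + \varepsilon) \leq q |U|^2 \}, \qquad
  O = \{ R_L(\mu + \varepsilon) < q |U|^2 \}.
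\]
Under $\Nor(0, t I_N)$, the variable $q|U|^2$ is independent of $X$ and
has density $C t^{-\nu/2} z^{\nu/2 - 1} e^{-z/(2qt)}$. We integrate
\eqref{eq:exact} against this density and substitute $u = \theta t$. By
Tonelli's theorem,
\[
  t^{N/2} D(t) = C \int_0^1 \!\! \int \theta^{-n/2}
  e^{-|x-\mu|^2/(2\theta t)}\; t\, \EE\left[ |W|^{\nu-2} e^{-|W|^2/(2qt)}
  \right] \omega(\mathrm{d} x) \dd\theta,
\]
where $W$ is as in \eqref{eq:W} with $s = (1-\theta) t$ and $|a|^2 =
R(x)$. Let $\gamma = q/(q + 1 - \theta)$, and notice that $\gamma$ is
free of $t$. Completing the square gives
\begin{multline*}
  t\, \EE\left[ |W|^{\nu-2} e^{-|W|^2/(2qt)} \right] \\
  = \gamma^{(c+2)/2} \exp\left\{ - \frac{R(x)}{2t(q+1-\theta)} \right\}
  \; t\, \EE \left| \gamma a + \sqrt{\gamma (1-\theta) t}\, Z
  \right|^{\nu-2},
\end{multline*}
where $Z \sim \Nor(0, I_{c+2})$. Since $\nu - 2 \geq -1$, this function
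of $t$ is in $\CM$ by Lemma~\ref{lem:moments} and a rescaling. Therefore
$t^{N/2} D(t)$ is a mixture of members of $\CM$, and it is finite
because $D \leq 1$. Lemma~\ref{lem:transfer} now shows that $\PP(F \leq
z) \geq \PP(F_L < z)$ for all $z > 0$ and all spherical errors. Taking
limits from the right in $z$, we conclude that $F \preceq F_L$. If $\mu
\in M$, then $\mu \in L$ and $F_L$ depends only on the direction of
$(\varepsilon, U)$, so $F_L \sim \mathrm{F}_{c,\nu}$ as in the normal
case. This proves Theorem~\ref{thm:main}(a).

We turn to the remaining case of Theorem~\ref{thm:main}(b), where $n
\geq 3$ and $\nu \geq c-1$. Subvectors of spherically symmetric vectors
are spherically symmetric, so we may take $\nu = c - 1$ and $N = n + c -
1$. Fix $z > 0$ and let
\[
  K = \{ R(\mu + \varepsilon) \leq z \}, \qquad
  O = \{ R_L(\mu + \varepsilon) < z \}.
\]
With $\Theta$ uniform on the unit sphere of $\RR^{c+2}$, the density in
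\eqref{eq:exact} can be written as
\[
  g_s(z; |a|^2) = C s^{-(c+2)/2}\, \EE \exp\left\{ - |\sqrt{z}\, \Theta -
    a|^2/(2s) \right\}.
\]
After substituting $u = \theta t$ in \eqref{eq:exact}, we see that
$t^{N/2} D(t)$ is a mixture over $x$ and $\Theta$ of the functions
\begin{equation}
  \label{eq:kernel}
  J(t) = t^{-1/2} \int_0^1 \theta^{-n/2} (1-\theta)^{-(c+2)/2}
  \exp\left\{ - \frac1t \left( \frac{A}{\theta} + \frac{B}{1-\theta}
    \right) \right\} \dd\theta,
\end{equation}
where $A = |x - \mu|^2/2$ and $B = |\sqrt{z}\, \Theta - a|^2/2$. We may
assume $A, B > 0$, because neither $\omega$ nor $\Theta$ has atoms. So
it suffices to prove that $J \in \CM$. The integral in \eqref{eq:kernel}
is clearly in $\CM$, but $t^{-1/2}$ is not, and this factor has to be
absorbed.

Put $\theta = 1/(1 + e^y)$ and $w(y) = \theta^{1 - n/2}
(1-\theta)^{-c/2}$. Write $y = y_0 + v$, where $e^{y_0} =
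\sqrt{B/A}$. Then
\[
  \frac{A}{\theta} + \frac{B}{1-\theta} = (\sqrt{A} + \sqrt{B})^2 +
  \tau \sinh^2 (v/2), \qquad \tau = 4\sqrt{AB}.
\]
We add the contributions of $v$ and $-v$ and change variables to $\xi =
\sinh(v/2)$. This gives
\begin{equation}
  \label{eq:kernel-2}
  J(t) = 2 e^{-(\sqrt{A} + \sqrt{B})^2/t}\; t^{-1/2} \int_0^\infty
  G(\xi)\, e^{-\tau \xi^2/t} \dd\xi, \qquad
  G(\xi) = \frac{w(y_0 + v) + w(y_0 - v)}{\cosh(v/2)}.
\end{equation}
Suppose for the moment that the positive function $G$ is
non-decreasing. Then it is a mixture of indicators of half-lines
$[\xi_0, \infty)$ with $\xi_0 \geq 0$. The polar coordinate formula for a
normal tail probability reads
\[
  t^{-1/2} \int_{\xi_0}^\infty e^{-\tau \xi^2/t} \dd\xi
  = \frac{1}{\sqrt{\pi \tau}} \int_0^{\pi/2} \exp\left( - \frac{\tau
      \xi_0^2}{t \cos^2 \vartheta} \right) \dd\vartheta,
\]
and the right hand side is in $\CM$. By \eqref{eq:kernel-2}, so is $J$.

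To see that $G$ is non-decreasing, let $S(v) = w(y_0 + v) + w(y_0 -
v)$. The derivative of $S(v)/\cosh(v/2)$ has the sign of
\[
  S'(v) \cosh(v/2) - \tfrac12 S(v) \sinh(v/2).
\]
This expression vanishes at $v = 0$, and its derivative is $\{S''(v) -
S(v)/4\} \cosh(v/2)$. Everything has thus been reduced to the inequality
$w'' \geq w/4$. Let $\alpha = (n-3)/2$ and $\beta = (c-1)/2$, both of
which are non-negative. Since $\mathrm{d}\theta/\mathrm{d}y =
-\theta(1-\theta)$, we have
\[
  (\log w)' = (\alpha + \tfrac12)(1-\theta) - (\beta + \tfrac12)\theta,
  \qquad
  (\log w)'' = (\alpha + \beta + 1)\, \theta (1-\theta),
\]
and therefore
\[
  \frac{w''}{w} - \frac14 = \{ \alpha (1-\theta) - \beta \theta \}^2 +
  \alpha (1-\theta)^2 + \beta \theta^2 \geq 0.
\]
Lemma~\ref{lem:transfer} and a limit from the right in $z$ complete the
proof of Theorem~\ref{thm:main}.

Corollary~\ref{cor:tubes}(c) is the case $c = 1$, $\nu = 0$. Part (b) is
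the case $\nu = 2$, because the first $n$ coordinates of a uniform point
on a sphere in $\RR^{n+2}$ are uniform on a ball in $\RR^n$.

\section{Recognizing minimal hypotheses}
\label{sec:recognizing}

We give two ways of checking \eqref{eq:minimal}, and then prove the
converse to Theorem~\ref{thm:main}.

The first criterion suits multilinear models. Suppose that through each
point of a dense subset of the closed set $M$ there pass $k$ mutually
orthogonal lines contained in $M$. Orthonormal frames form a compact
set, so the same is then true at every point of $M$. At a local maximum
of $g$ on $M$, the second derivatives of $g$ along these lines are
non-positive. Their sum is at least the sum of the $k$ smallest
eigenvalues of the Hessian. Hence $M$ is $k$-minimal.

The second criterion is the well-known maximum principle for stationary
varifolds \citep{white2016}. Suppose that $M$ is the support of a Radon
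measure $\pi$, that $T_x$ is a $k$-dimensional subspace depending
measurably on $x$, and that
\begin{equation}
  \label{eq:stationary}
  \int \operatorname{div}_{T_x} Y(x)\, \pi(\mathrm{d} x) = 0
\end{equation}
for all compactly supported $C^1$ vector fields $Y$. Here
$\operatorname{div}_{T} Y$ is the trace over $T$ of the derivative of
$Y$. Then $M$ is $k$-minimal. Indeed, if \eqref{eq:minimal} failed, we
could subtract a small multiple of $|x - m|^2$ from $g$ to make the
maximum strict, while keeping the trace of $\nabla^2 g$ positive over
every $k$-dimensional subspace near $m$. For a level $\ell$ slightly
below $g(m)$, take $Y = (g - \ell)_+^2 \nabla g$ near $m$, and cut it
off in an annulus where $g < \ell$ on $M$. The integrand in
\eqref{eq:stationary} would be non-negative on $M$ and positive near
$m$, a contradiction.

For a smooth closed submanifold with zero mean curvature,
\eqref{eq:stationary} holds by the divergence theorem, with $\pi$ the
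surface measure and $T_x$ the tangent space. It also holds for a
semialgebraic set as described in Theorem~\ref{thm:converse}(b), if the
smooth part has zero mean curvature. To see this, note that within a
bounded region the $\delta$-neighbourhood of the singular set is covered
by $O(\delta^{2-k})$ balls of radius $\delta$. Each meets $M$ in surface
measure $O(\delta^k)$. Cutting $Y$ off in this neighbourhood, with a
cutoff whose gradient is $O(1/\delta)$, changes the integral in
\eqref{eq:stationary} by $O(\delta)$ only.

We can now prove Theorem~\ref{thm:converse}(b). Under either assumption,
\begin{equation}
  \label{eq:quarter}
  \EE\, R(X)^{1/4} \leq \EE\, R_L(X)^{1/4} \qquad \text{for all $\mu$ and
  $\sigma$}.
\end{equation}
In the case of $F$, this is because $U$ is independent of $X$ and $\EE
|U|^{-1/2} < \infty$. Let $m$ be a point near which $M$ is a smooth
$k$-dimensional submanifold. Let $e$ be a unit normal vector at $m$, with
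principal curvatures $\kappa_1, \dotsc, \kappa_k$, and take $\mu = m + s
e$ for a small $s \neq 0$. Near $\mu$, the function $R$ is smooth and
positive, and the standard formula for its Hessian \citep{ambrosio1996}
gives
\begin{equation}
  \label{eq:curvatures}
  \Delta R(\mu) = 2c - 2 \sum_{i=1}^k \frac{s \kappa_i}{1 - s \kappa_i}.
\end{equation}
Expanding \eqref{eq:quarter} to order $\sigma^2$ as $\sigma \to 0$, we get
$\Delta (R^{1/4})(\mu) \leq \Delta (R_L^{1/4})(\mu)$. At $\mu$, the
functions $R$ and $R_L$ have the same value and their gradients have the
same length. So the inequality reduces to $\Delta R(\mu) \leq 2c$. As $s$
may have either sign, \eqref{eq:curvatures} forces $\sum_i \kappa_i =
0$. Since $e$ was arbitrary, the mean curvature vector vanishes at
$m$. The last claim of Theorem~\ref{thm:converse}(b) follows from the
second criterion.

\section{Illustrations}
\label{sec:illustrations}

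Consider first the $p_1 \times \dotsb \times p_d$ tensors whose $i$th
matrix unfolding has rank at most $r_i$ for each $i$. We assume that
these ranks can be attained simultaneously, in which case the tensors
attaining them are dense in the hypothesis. Let $m$ be such a tensor, and
let $E_i$ and $E_i'$ be the column and row spaces of its $i$th
unfolding. We stay in the hypothesis when we add to $m$ any element of
$E_1 \otimes \dotsb \otimes E_d$. The same is true of any element of
$E_i^\perp \otimes E_i'$, since adding it amounts to applying a linear map
in the $i$th mode. These $d+1$ subspaces are mutually orthogonal. By the
first criterion, Theorem~\ref{thm:main} applies with the usual count
\[
  c = \prod_{i=1}^d p_i - \prod_{i=1}^d r_i - \sum_{i=1}^d r_i (p_i - r_i).
\]
The vanishing of the mean curvature on the smooth part was shown in
\citep{heaton2023}. For matrices of rank at most $r$ we get $c = (p_1 -
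r)(p_2 - r)$, and for proportionality of two $p$-vectors $c = p-1$. The
case $d = 3$, $r_1 = r_2 = r_3 = 1$ expresses, for example, that genetic
effects factorize over variants, traits and tissues.

The second criterion supplies hypotheses of other kinds. Orthogonality of
two means in $\RR^p$, $p \geq 2$, is the zero set of $f = \mu_1^T
\mu_2$. Its mean curvature is proportional to $|\nabla f|^2 \Delta f -
\nabla f^T \nabla^2 f\, \nabla f = -2f = 0$ and its only singular point is
the origin, so it is minimal with $c = 1$. Symmetric matrices whose
eigenvalues have multiplicities $l_1, \dotsc, l_j$, in any order, have
zero mean curvature in the Frobenius norm \citep{kozhasov2021}. Merging
two eigenvalues lowers the dimension by at least two, so the closure of
this set is minimal with $c = \sum_i \{ l_i (l_i + 1)/2 - 1 \}$. Tests of
eigenvalue multiplicities are used in diffusion tensor imaging
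\citep{schwartzman2008}. Finally, every closed complex analytic subset of
pure dimension in a complex Euclidean space satisfies
\eqref{eq:stationary} \citep[5.4.19]{federer1969}, with $c$ twice its
complex codimension.

For the proportionality test, the measure $\omega$ can be written
down. Here $R(x) = \lambda_2$, where $\lambda_1 \geq \lambda_2$ are the
eigenvalues of the Gram matrix of the two vectors that make up $x$
\citep{katiyar2021}. At the closest point of $M$, the non-zero principal
curvatures in the direction of $x$ are $\pm \lambda_1^{-1/2}$. The set
$\lambda_1 = \lambda_2$ has codimension two, so it carries no
$\omega$-mass by the bound following \eqref{eq:weak}. Thus
\eqref{eq:curvatures} with $s = \lambda_2^{1/2}$ gives
\[
  \omega(\mathrm{d} x) = \frac{4 \lambda_2}{\lambda_1 - \lambda_2} \dd x.
\]
In view of \eqref{eq:exact}, the gap between the nominal and actual size
is a weighted average of $\lambda_2/(\lambda_1 - \lambda_2)$. This agrees
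with the simulations in \citep{katiyar2021}, where the test is most
conservative for weak signals and large $p$. As a check, take $\mu = 0$
and $t = 1$, and integrate \eqref{eq:exact} over $z$. With $\rho =
(\lambda_1 - \lambda_2)/(\lambda_1 + \lambda_2)$, the result is $\EE
\lambda_2 = p - \EE \rho^{-1}$. The central Wishart density shows that
$\rho^2 \sim \mathrm{Beta}(1, (p-1)/2)$ independently of $\lambda_1 +
\lambda_2$, and gives $\EE \lambda_2 = p - p\, \EE \rho$. The two
expressions coincide because $\EE \rho^{-1} = p\, \EE \rho$ for this beta
distribution.

Two simple examples mark the limits of these results. A sphere in
$\RR^{10}$ is a smooth hypothesis with $c = 1$ and non-zero mean
curvature. As its radius becomes small relative to $\sigma$, the null
distribution of $R(X)/\sigma^2$ tends to $\chi^2_{10}$, and the size of
the nominal $5\%$ test tends to about $95\%$. A pair of parallel
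hyperplanes at distance $\delta$ is minimal. For $\mu \in M$ and $\sigma
= 1$, the ratio of the density of $R(X)$ to that of $\chi^2_1$ is $1 +
e^{-\delta^2/2} \cosh(\delta \sqrt{z})$ on $0 < z < \delta^2/4$, which is
increasing. So the monotone likelihood ratio property, through which
Katiyar and Zhao obtained their bound, is not shared by all minimal
hypotheses.

\end{document}
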